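\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A complete uncertainty relation for the generalized skew information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncertainty relation of K.Yanagi, S.Furuichi and K.Kuriyama for the generalized skew information is strengthened for all $1<p<\infty$ and $\eps>0$: its constant $\eps^2$ is replaced by the best one, and an explicit nonnegative term is added. The new inequalities are complete. Together with the elementary bounds on skew information, they determine which covariances, skew correlations of index $p$ and commutator expectations of two observables occur in some finite dimension. In addition, we solve the same problem for any number of observables by means of the Heinz operator mean. A counter-example shows that this solution does not extend to all metric adjusted skew informations.
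\end{abstract}

\section{Introduction}

The skew information of E.P.Wigner and M.M.Yanase \cite{WY} and its extension by F.J.Dyson, whose convexity is a theorem of E.H.Lieb \cite{Lie}, measure the part of the variance of an observable that is due to its failure to commute with the state. S.Luo and Q.Zhang \cite{LZ} proposed to put skew information in the place of variance in Schr\"odinger's uncertainty relation. K.Yanagi, S.Furuichi and K.Kuriyama \cite{YFK} showed that this is impossible. They obtained a valid relation by adding $\eps$ times the variance to the Wigner-Yanase-Dyson information of index $p$. Their lower bound is $\eps^2$ times that of Schr\"odinger.

Further relations between variance, skew information and the commutator were found by S.Luo \cite{Luo}, K.Yanagi \cite{Yan} and S.Furuichi \cite{Fur}. The strongest ones known to us, and the closest to this paper, are due to S.Yu and C.H.Oh \cite{YO}. The determinants of the covariance matrix and the skew information matrix were compared in \cite{YFK,Ko,And,GHP}. All these results are necessary conditions on the quantities involved. Recent sharp bounds \cite{KMY,YMK,Suz} are of another kind, since they use further data, such as the eigenvalues of the state or a trace norm of the commutator.

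Here we give conditions which are necessary and sufficient, for each fixed $1<p<\infty$ and with the finite dimension of the system left free. Theorem \ref{main} replaces $\eps^2$ by the best constant, which is at least $\eps^2+8\eps/(pp^*)$ where $1/p+1/p^*=1$, and adds a nonnegative term. It also shows that the only other restriction on two observables is that the skew information matrix lies between zero and the covariance matrix. For $p=2$ our inequality is equivalent to one of Yu and Oh, and for every $p\neq2$ our inequalities are strictly stronger than theirs in the same quantities (Remark \ref{compare}). Theorem \ref{several} gives the exact condition for any number of observables.

\section{Preliminaries}

Throughout, $1<p<\infty$ and $\beta\equiv|1/p-1/p^*|\in[0,1)$. The Heinz mean of $x,y\geq0$ is
$$
H(x,y)\equiv\tfrac12\left(x^{\frac1p}y^{\frac1{p^*}}+x^{\frac1{p^*}}y^{\frac1p}\right),
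$$
and we put $h(u)\equiv1-H(1+u,1-u)$ for $|u|\leq1$. This function is even and continuous, $h(0)=0$, $h(1)=1$, and $h'(u)\to\infty$ as $u\to1$. Moreover $h''>0$ on $(-1,1)$, because the second derivative of $(1+u)^a(1-u)^{1-a}$ is $-4a(1-a)(1+u)^{a-2}(1-u)^{-1-a}$. We shall often use
\begin{equation}\label{hyp}
1-h(\tanh\theta)=\frac{\cosh\beta\theta}{\cosh\theta}.
\end{equation}

The map $t\mapsto th'(t)-h(t)$ is an increasing homeomorphism of $(0,1)$ onto $(0,\infty)$. For $\eps>0$ let $t$ be the solution of $th'(t)-h(t)=\eps$, and put $\delta\equiv h(t)$ and $\kappa\equiv h'(t)$. The tangent to $h$ at $t$ is $\kappa u-\eps$. Hence
\begin{equation}\label{kappa}
\kappa=\frac{\eps+\delta}{t}=\min_{0<u\leq1}\frac{\eps+h(u)}{u}<1+\eps,
\end{equation}
and we may define
$$
\mu\equiv\frac{\sqrt{(1+\eps)^2-\kappa^2}}{1-\delta}.
$$
The numbers $t,\delta,\kappa,\mu$ depend only on $p$ and $\eps$, and are continuous in $\eps$. For $p=2$ we have $h(u)=1-\sqrt{1-u^2}$ and
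\begin{equation}\label{ptwo}
\kappa^2=\eps^2+2\eps,\qquad\delta=\frac{\eps}{1+\eps},\qquad\mu=1+\eps.
\end{equation}

The first lemma improves the tangent line bound so that equality holds also at $u=\pm1$. Contact at an interior point and an end point is a classical device in moment problems \cite{KS}.

\begin{Lem}\label{conic}
For any $\eps>0$ and $|u|\leq1$, we have
$$
(\eps+h(u))^2\geq\kappa^2u^2+\mu^2(h(u)-\delta)^2.
$$
\end{Lem}
{\it Proof} :
It is enough to consider $0<u<1$. Let $q(u)$ be the left side minus the right side. By (\ref{kappa}), $q(t)=q'(t)=0$. With $m=1-h(u)$, the definition of $\mu$ gives
$$
q(u)=\kappa^2(1-u^2)+c_1m+c_0m^2,
$$
where $c_0,c_1$ do not depend on $u$. Put $u=\tanh\theta$. By (\ref{hyp}), $q/m^2=\kappa^2Y+c_1X+c_0$, where
$$
X=\frac{\cosh\theta}{\cosh\beta\theta},\qquad Y=\frac1{\cosh^2\beta\theta}.
$$
We have $dX/d\theta=N/\cosh^2\beta\theta$ with
\begin{align*}
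N&=\sinh\theta\cosh\beta\theta-\beta\cosh\theta\sinh\beta\theta\\
&=(1-\beta^2)\int_0^\theta\cosh s\cosh\beta s\,ds>0.
\end{align*}
We claim that $Y$ is a convex function of $X$. For $\beta=0$ it is constant. For $\beta>0$,
$$
\frac{dY}{dX}=-\frac{2\beta}{\cosh\beta\theta}\cdot\frac{\sinh\beta\theta}{N}.
$$
Up to a positive constant, $N/\sinh\beta\theta$ is the average of the increasing function $\cosh s$ over $[0,\theta]$ with the weight $\cosh\beta s$. So it increases with $\theta$, and therefore $dY/dX$ increases. This proves the claim. Thus $q/m^2$ is a convex function of $X$ which vanishes together with its derivative at one point, and so it is nonnegative.
\hfill\qed

Any two positive semidefinite matrices can be written as $X=\sum_lx_lv_lv_l^*$ and $Y=\sum_ly_lv_lv_l^*$, with linearly independent vectors $v_l$ and $x_l,y_l\geq0$. Their Heinz mean is
\begin{equation}\label{opmean}
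H(X,Y)=\sum_lH(x_l,y_l)v_lv_l^*.
\end{equation}
This is the operator mean of F.Kubo and T.Ando \cite{KA} with representing function $H(1,\cdot)$, since operator means commute with invertible congruences and act entrywise on diagonal matrices. In particular it does not depend on the choice of the $v_l$, and it is monotone in $X$ and $Y$.

A bar denotes entrywise complex conjugation. Let $\sigma=\left(\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right)$. A $2\times2$ matrix $G\geq0$ with entrywise real part $S>0$ has the form
$$
G=S+u\sqrt{\det S}\,\sigma=S^{\frac12}(I+u\sigma)S^{\frac12},\qquad|u|\leq1.
$$
Since $\overline\sigma=-\sigma$ and $\sigma$ has eigenvalues $\pm1$, we get
\begin{equation}\label{twobytwo}
H(G,\overline G)=(1-h(u))S.
\end{equation}

The next two lemmas are needed only in Section \ref{sec4}. The first is a case of Jensen's operator inequality.

\begin{Lem}(\cite{HP})\label{jensen}
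Let $F$ be operator convex on $(0,\infty)$. For finitely many numbers $z_l>0$ and matrices $E_l\geq0$ with $\sum_lE_l=I$, we have $F(\sum_lz_lE_l)\leq\sum_lF(z_l)E_l$.
\end{Lem}

The second splits $2H(x,y)$ into two parts, from which $x$ and $y$ are recovered by an operator convex function.

\begin{Lem}\label{split}
Put $\nu\equiv\max\{\beta,\frac12\}$ and
$$
P(x,y)\equiv\frac{2x^\nu}{x^\nu+y^\nu}H(x,y),\qquad x,y>0.
$$
Then $(x,y)\mapsto(\xi,\zeta)=(P(x,y),P(y,x))$ is a bijection of $(0,\infty)^2$ onto itself, and
$$
\xi+\zeta=2H(x,y),\quad x=\zeta F(\xi/\zeta),\quad y=\xi F(\zeta/\xi)
$$
for a positive operator convex function $F$ on $(0,\infty)$.
\end{Lem}
{\it Proof} :
The formula for $\xi+\zeta$ is clear. The map is homogeneous of degree one and $z\equiv\xi/\zeta=(x/y)^\nu$, so it is bijective. We have $\zeta=2H(x,y)/(1+z)$ and $2H(x,y)=xz^{-(1+\beta)/(2\nu)}(1+z^{\beta/\nu})$. Hence $x=\zeta F(z)$ with
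$$
F(z)=z^{\frac{1+\beta}{2\nu}}\frac{1+z}{1+z^{\beta/\nu}},
$$
and the formula for $y$ follows by symmetry.

Recall that $z^a$ for $1\leq a\leq2$ and $1/(z+s)$ for $s\geq0$ are operator convex \cite{Bha}. If $\beta\geq\frac12$, then $F(z)=z^{(1+\beta)/(2\beta)}$, and the exponent lies in $(1,\frac32]$. If $\beta=0$, then $F(z)=(z+z^2)/2$. If $0<\beta<\frac12$, then $F(z)=z^2g(z)$, where
$$
g(z)=\frac{1+z}{z(z^\beta+z^{-\beta})}.
$$
Since $2\beta<1$, $g$ is holomorphic in the plane cut along $(-\infty,0]$ and extends continuously to both sides of the cut, away from $0$. It is $O(|z|^{\beta-1})$ at $0$ and $O(|z|^{-\beta})$ at infinity. Cauchy's formula on a keyhole contour therefore gives $g(z)=\int_0^\infty\psi(s)(z+s)^{-1}ds$, where
\begin{align*}
\psi(s)&=-\frac1\pi\operatorname{Im}g(-s+i0)\\
&=\frac{(s-1)(s^\beta-s^{-\beta})\sin\pi\beta}{\pi s\,|s^\beta e^{i\pi\beta}+s^{-\beta}e^{-i\pi\beta}|^2}\geq0.
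\end{align*}
Each function $z^2/(z+s)=z-s+s^2/(z+s)$ is operator convex, and hence so is $F$.
\hfill\qed

The quotient $F(z)/z$ is of the type whose operator monotonicity was studied by M.Nagisa and S.Wada \cite{NW}.

\section{Complete uncertainty relation}\label{sec3}

We use the notation of \cite{YFK}. Let $\rho$ be a density matrix, not necessarily invertible, and let $A,B$ be selfadjoint matrices. Write $\widetilde A\equiv A-\Tr(\rho A)I$ and $\Cov_\rho(A,B)\equiv\Tr(\rho\widetilde A\widetilde B)$. The generalized skew correlation and the generalized skew information are given by
\begin{align*}
I_p(\rho;A,B)&\equiv\Tr(\rho AB)-\Tr\left(\rho^{\frac1p}A\rho^{\frac1{p^*}}B\right),\\
\Corr_{p,\eps}(\rho;A,B)&\equiv\eps\Cov_\rho(A,B)\\
&\quad+\tfrac12I_p(\rho;\widetilde A,\widetilde B)+\tfrac12I_p(\rho;\widetilde B,\widetilde A),\\
I_{p,\eps}(\rho;A)&\equiv\Corr_{p,\eps}(\rho;A,A).
\end{align*}
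The result to be improved is the following.

\begin{Prop}(Yanagi, Furuichi and Kuriyama \cite{YFK})\label{old}
For $\eps\geq0$,
\begin{multline*}
I_{p,\eps}(\rho;A)I_{p,\eps}(\rho;B)-|\operatorname{Re}\Corr_{p,\eps}(\rho;A,B)|^2\\
\geq\frac{\eps^2}4|\Tr(\rho[A,B])|^2.
\end{multline*}
\end{Prop}

The values $p=1,\infty$ are also admitted in \cite{YFK}. With $\rho^0=I$ they give $I_p=0$, and the statement is then Schr\"odinger's relation. For this reason we leave them out.

\begin{Def}
To a density matrix $\rho$ and selfadjoint matrices $A_1,\ldots,A_n$ we associate the real $n\times n$ matrices
\begin{gather*}
V_{jk}\equiv\operatorname{Re}\Cov_\rho(A_j,A_k),\quad K_{jk}\equiv\Corr_{p,0}(\rho;A_j,A_k),\\
\Omega_{jk}\equiv\frac1{2i}\Tr(\rho[A_j,A_k]).
\end{gather*}
A triple $(V,K,\Omega)$ of real matrices, with $V,K$ symmetric and $\Omega$ antisymmetric, is called attainable if it arises in this way in some finite dimension. For $n=2$ we write $\omega\equiv\Omega_{12}$ in place of $\Omega$.
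\end{Def}

Let $\{\varphi_r\}$ be an orthonormal eigenbasis of $\rho$ with eigenvalues $\lambda_r$. Let $v_{rs}\in\mathbb C^n$ have the components $\langle\varphi_r|\widetilde A_j\varphi_s\rangle$, and put $M_{rs}\equiv v_{rs}v_{rs}^*$. Then $M_{sr}=\overline{M_{rs}}$, and computing the traces in this basis gives
\begin{equation}\label{exp1}
\begin{split}
V+i\Omega&=\sum_{r,s}\lambda_rM_{rs},\\
V-K&=\sum_{r,s}H(\lambda_r,\lambda_s)M_{rs}.
\end{split}
\end{equation}
Put $w_{rs}\equiv(\lambda_r+\lambda_s)/2$ and $u_{rs}\equiv(\lambda_r-\lambda_s)/(\lambda_r+\lambda_s)$, with $u_{rs}=0$ if $w_{rs}=0$. Then (\ref{exp1}) becomes
\begin{equation}\label{exp2}
\begin{gathered}
V=\sum_{r,s}w_{rs}M_{rs},\qquad i\Omega=\sum_{r,s}w_{rs}u_{rs}M_{rs},\\
K=\sum_{r,s}w_{rs}h(u_{rs})M_{rs}.
\end{gathered}
\end{equation}
In particular we have the well-known bounds $0\leq K\leq V$ and $V+i\Omega\geq0$.

\begin{Lem}\label{build}
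A triple $(V,K,\Omega)$ is attainable if and only if there are $v_1,\ldots,v_L\in\mathbb C^n$ and $x_l,y_l\geq0$ such that
\begin{align*}
V+i\Omega&=\sum_l\left(x_lv_lv_l^*+y_l\overline{v_lv_l^*}\right),\\
V-K&=\sum_lH(x_l,y_l)\left(v_lv_l^*+\overline{v_lv_l^*}\right).
\end{align*}
It is then attained in dimension $2L$. Moreover:
\begin{itemize}
\item[(1)] The attainable triples form a convex cone, which is invariant under $\Omega\mapsto-\Omega$ and under simultaneous real congruences.
\item[(2)] If $K\leq V$ and $K+i\Omega\geq0$, the triple is attainable.
\end{itemize}
\end{Lem}
{\it Proof} :
By (\ref{exp1}), an attainable triple has this form, with the terms $(v,x,y)=(v_{rs},\lambda_r/2,\lambda_s/2)$. Conversely, we may assume $c\equiv\sum_l(x_l+y_l)>0$, since zero observables give the zero triple. Take
$$
\rho=\frac1c\bigoplus_l\begin{pmatrix}x_l&0\\0&y_l\end{pmatrix},\quad
A_j=\sqrt c\,\bigoplus_l\begin{pmatrix}0&(v_l)_j\\\overline{(v_l)_j}&0\end{pmatrix}.
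$$
Then $\widetilde A_j=A_j$, and (\ref{exp1}) gives the required triple. Statement (1) is immediate from this description, the sign of $\Omega$ being changed by exchanging $x_l$ and $y_l$. For (2), write $V-K$ as a sum of matrices $vv^*$ with real $v$, and give them $x=y=\frac12$. Then write $K+i\Omega$ as a sum of matrices $vv^*$, and give them $x=1$, $y=0$.
\hfill\qed

\begin{Def}
For real symmetric $2\times2$ matrices $0\leq K\leq V$, put
$$
D(z)\equiv\det(zV+K)=d_2z^2+d_1z+d_0,
$$
and for $\eps>0$ put
$$
R(\eps)\equiv\mu^2D(-\delta)+\mu(\eps+\delta)\sqrt{d_1^2-4d_0d_2}.
$$
\end{Def}

The proof below shows that the discriminant is nonnegative. When $V$ and $K$ come from $\rho,A,B$, the number $D(\eps)$ is the left side in Proposition \ref{old}, and $\omega^2=\frac14|\Tr(\rho[A,B])|^2$. We can now state the main theorem.

\begin{The}\label{main}
Let $1<p<\infty$, and let $\kappa$ be given by (\ref{kappa}).
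\begin{itemize}
\item[(1)] For any density matrix $\rho$, any selfadjoint matrices $A,B$ and any $\eps>0$, we have $R(\eps)\geq0$ and
\begin{multline}\label{new}
I_{p,\eps}(\rho;A)I_{p,\eps}(\rho;B)-|\operatorname{Re}\Corr_{p,\eps}(\rho;A,B)|^2\\
\geq\frac{\kappa^2}4|\Tr(\rho[A,B])|^2+R(\eps).
\end{multline}
\item[(2)] For each $\eps>0$, the constant $\kappa^2$ cannot be increased, even if $R(\eps)$ is dropped and the dimension is two.
\item[(3)] Conversely, let $0\leq K\leq V$ be real symmetric $2\times2$ matrices and let $\omega$ be real. If
\begin{equation}\label{newdata}
D(\eps)\geq\kappa^2\omega^2+R(\eps)
\end{equation}
for all $\eps>0$, then $(V,K,\omega)$ is attainable.
\end{itemize}
\end{The}
{\it Proof} :
Suppose first that $V$ is singular. Its kernel is contained in that of $K$, so $D$ and $R$ vanish identically and (\ref{newdata}) says that $\omega=0$. This is necessary because $V+i\Omega\geq0$, and sufficient by Lemma \ref{build}(2).

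Now let $V>0$. A real congruence by an invertible matrix $S$ multiplies $D$, $R$ and $\omega^2$ by $(\det S)^2$. So we may assume
\begin{equation}\label{normal}
V=I,\quad K=\diag(k_1,k_2),\quad0\leq k_1\leq k_2\leq1.
\end{equation}
Then $D(z)=(z+k_1)(z+k_2)$ has discriminant $(k_2-k_1)^2$. Define the affine functions
$$
L_\pm(k)\equiv\eps+k\pm\mu(k-\delta).
$$
Since
$$
(k_1-\delta)(\eps+k_2)-(\eps+k_1)(k_2-\delta)=-(\eps+\delta)(k_2-k_1),
$$
we have $L_+(k_1)L_-(k_2)=D(\eps)-R(\eps)$. Thus (\ref{newdata}) is the inequality
\begin{equation}\label{product}
\kappa^2\omega^2\leq L_+(k_1)L_-(k_2).
\end{equation}

(1) Lemma \ref{conic} shows that $L_\pm\geq0$ on $[0,1]$, which is the range of $h$, and that $\kappa^2u^2\leq L_+(h(u))L_-(h(u))$. Let $a_{rs},b_{rs}$ be the two components of $v_{rs}$. We apply the Schwarz inequality in the manner of \cite{Yan,YO}. By (\ref{exp2}),
\begin{align*}
\kappa^2\omega^2&\leq\Big(\sum_{r,s}w_{rs}\,\kappa|u_{rs}|\,|a_{rs}||b_{rs}|\Big)^2\\
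&\leq\Big(\sum_{r,s}w_{rs}L_+(h(u_{rs}))|a_{rs}|^2\Big)\\
&\qquad\times\Big(\sum_{r,s}w_{rs}L_-(h(u_{rs}))|b_{rs}|^2\Big)\\
&=L_+(k_1)L_-(k_2).
\end{align*}
This proves (\ref{new}). Next put $e_j=\mu(k_j-\delta)/(\eps+k_j)$. This expression increases with $k_j$, and $L_\pm(k_j)\geq0$, so $-1\leq e_1\leq e_2\leq1$. Hence
$$
R(\eps)=D(\eps)\{1-(1+e_1)(1-e_2)\}\geq D(\eps)e_2^2\geq0.
$$

(2) In Lemma \ref{build} take the single term $v=(1,-i)^T$, $x=(1+t)/2$, $y=(1-t)/2$. Then $V=I$, $K=\delta I$ and $\omega=t$. By (\ref{kappa}), $D(\eps)=(\eps+\delta)^2=\kappa^2\omega^2>0$.

(3) We have $L_\pm(\delta)=\kappa t$ and $L_+(1)L_-(1)=\kappa^2$. Put
$$
\eta\equiv\frac{L_+(1)}\kappa,\quad\alpha_j\equiv\frac{1-k_j}{1-\delta},\quad\gamma_j\equiv\frac{k_j-\delta}{1-\delta}.
$$
Then $\alpha_j+\gamma_j=1$ and $k_j=\alpha_j\delta+\gamma_j$. As $L_\pm$ are affine, (\ref{product}) becomes
\begin{equation}\label{interp}
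\omega^2\leq(t\alpha_1+\eta\gamma_1)(t\alpha_2+\eta^{-1}\gamma_2).
\end{equation}
Note that $1+\eps\leq\kappa\eta\leq2(1+\eps)$ and $\delta\leq\kappa t$. When $\eps\to0$, we therefore have $t,\delta,\kappa\to0$, $\eta\to\infty$ and $\eta\delta\to0$.

If $k_1=0$, both factors in (\ref{interp}) tend to $0$. If $k_2=1$, their product is $t\alpha_1/\eta+\gamma_1$, which tends to $k_1$. In either case $\omega^2\leq k_1k_2$, so $K+i\Omega\geq0$ and Lemma \ref{build}(2) applies.

It remains to treat $0<k_1\leq k_2<1$. The continuous function $\eta\gamma_1\alpha_2-\eta^{-1}\alpha_1\gamma_2$ of $\eps$ tends to $+\infty$ as $\eps\to0$, and it is nonpositive at the $\eps$ for which $\delta=k_1$. So it vanishes at some $\eps>0$ with $\delta\leq k_1$. For this $\eps$ all $\alpha_j,\gamma_j$ are nonnegative, and (\ref{interp}) reads
$$
|\omega|\leq\omega_0\equiv t\sqrt{\alpha_1\alpha_2}+\sqrt{\gamma_1\gamma_2}.
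$$
In Lemma \ref{build} take the two terms
\begin{align*}
v_1&=(\sqrt{\alpha_1},-i\sqrt{\alpha_2})^T,&(x_1,y_1)&=\left(\tfrac{1+t}2,\tfrac{1-t}2\right),\\
v_2&=(\sqrt{\gamma_1},-i\sqrt{\gamma_2})^T,&(x_2,y_2)&=(1,0).
\end{align*}
The two sums in that lemma are $I+\omega_0\sigma$ and $(1-\delta)\diag(\alpha_1,\alpha_2)=I-K$. Hence $(I,K,\omega_0)$ is attainable. By Lemma \ref{build}(1), so are $(I,K,-\omega_0)$ and the convex combination $(I,K,\omega)$.
\hfill\qed

Thus every relation among $V$, $K$ and $\omega$ that is valid in all finite dimensions follows from $0\leq K\leq V$ and the inequalities (\ref{new}). The next proposition measures the gain in the constant over Proposition \ref{old}. For small $\eps$ the true order is $\eps$ rather than $\eps^2$.

\begin{Prop}\label{size}
For $1<p<\infty$ and $\eps>0$, we have
$$
\eps^2+\frac{8\eps}{pp^*}\leq\kappa^2\leq\eps^2+2\eps.
$$
\end{Prop}
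{\it Proof} :
Put $c=4/(pp^*)=1-\beta^2$. The power series give $1\leq\cosh\beta\theta\leq1+\beta^2(\cosh\theta-1)$. By (\ref{hyp}),
\begin{equation}\label{hbounds}
c\left(1-\sqrt{1-u^2}\right)\leq h(u)\leq1-\sqrt{1-u^2}.
\end{equation}
The upper bound for $\kappa$ follows from (\ref{kappa}) and (\ref{ptwo}). The Schwarz inequality gives $c\sqrt{1-u^2}+u\sqrt{\eps^2+2c\eps}\leq\eps+c$. Hence $\eps+h(u)\geq u\sqrt{\eps^2+2c\eps}$, which is the lower bound.
\hfill\qed

\begin{Rem}\label{compare}
In the form (\ref{normal}), with $c=4/(pp^*)$, the inequality of Yanagi \cite{Yan} and Eq.(23) of Yu and Oh \cite{YO} both read $c^2\omega^4\leq k_1k_2(2-k_1)(2-k_2)$. Their proofs give the stronger bound
\begin{equation}\label{yo}
c\,\omega^2\leq k_1(2-k_2).
\end{equation}
For $p=2$, Eq.(\ref{ptwo}) gives $L_+(k)=(2+\eps)k$ and $L_-(k)=\eps(2-k)$. So (\ref{product}) coincides with (\ref{yo}), and in this case the inequality (\ref{new}) is a reformulation of theirs.

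For $p\neq2$ we have $c<1$. If $0<k_1<k_2=1$, we have seen that the exact condition is $\omega^2\leq k_1$, whereas (\ref{yo}), Proposition \ref{old} and Schr\"odinger's relation together allow $\omega^2\leq\min\{1,k_1/c\}$. Nor do these three relations yield the constant $\kappa^2$. Indeed $\sinh\beta\theta<\beta\sinh\theta$ for $\theta>0$, so (\ref{hyp}) gives $ct^2<\delta(2-\delta)$. They therefore allow $k_1=k_2=\delta$ with some $\omega>t$, and then $D(\eps)<\kappa^2\omega^2$.
\end{Rem}

\section{An uncertainty relation for several observables}\label{sec4}

The proof of Theorem \ref{main} used the fact that an antisymmetric $2\times2$ matrix is a single number. For general $n$ the exact condition is expressed by the operator mean (\ref{opmean}).

\begin{The}\label{several}
Let $1<p<\infty$ and $n\geq1$. Let $V,K$ be real symmetric $n\times n$ matrices and $\Omega$ a real antisymmetric one. Then $(V,K,\Omega)$ is attainable if and only if there is a selfadjoint $n\times n$ matrix $G$ such that
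\begin{equation}\label{crit}
0\leq G\leq V+i\Omega,\qquad H(G,\overline G)=V-K.
\end{equation}
In this case it is attained in dimension at most $4n$.
\end{The}
{\it Proof} :
Assume (\ref{crit}), and write $G=\sum_lx_lv_lv_l^*$ and $\overline G=\sum_ly_lv_lv_l^*$ as in (\ref{opmean}). Since $V-K$ is real, the terms $(v_l,x_l/2,y_l/2)$ contribute $G$ and $V-K$ to the two sums in Lemma \ref{build}. Write $V+i\Omega-G$ as a sum of at most $n$ matrices $vv^*$, and give them $x=1$, $y=0$. They contribute $V+i\Omega-G$ and $0$. There are at most $2n$ terms in all, so the triple is attained in dimension at most $4n$.

Conversely, let the triple be given by (\ref{exp1}). Denote by $\sum'$ the sum over the pairs with $\lambda_r\lambda_s>0$. Since $H(x,0)=0$,
$$
C\equiv V-K={\sum}'H(\lambda_r,\lambda_s)M_{rs}.
$$
If $C=0$, take $G=0$. Otherwise, after a real orthogonal change of coordinates, $C$ is the direct sum of a positive definite block and a zero block. Every $M_{rs}$ occurring in $\sum'$ is supported on the first block. We construct $G$ in this block and extend it by zero.

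With $P$ and $F$ as in Lemma \ref{split}, put
$$
Z\equiv{\sum}'P(\lambda_r,\lambda_s)M_{rs}>0.
$$
Then $\overline Z=\sum'P(\lambda_s,\lambda_r)M_{rs}$ and $Z+\overline Z=2C$. Define $G$ as the operator perspective \cite{Eff}
\begin{equation}\label{defG}
G\equiv\overline Z^{\frac12}F\left(\overline Z^{-\frac12}Z\overline Z^{-\frac12}\right)\overline Z^{\frac12}\geq0.
\end{equation}
We apply Lemma \ref{jensen} to
$$
z_{rs}=\frac{P(\lambda_r,\lambda_s)}{P(\lambda_s,\lambda_r)},\quad
E_{rs}=P(\lambda_s,\lambda_r)\overline Z^{-\frac12}M_{rs}\overline Z^{-\frac12}.
$$
By Lemma \ref{split} and (\ref{exp1}), this gives
\begin{align*}
G&\leq{\sum}'P(\lambda_s,\lambda_r)F(z_{rs})M_{rs}\\
&={\sum}'\lambda_rM_{rs}\leq V+i\Omega.
\end{align*}

To compute $H(G,\overline G)$, choose an invertible $T$ such that $Z=T\diag(\xi_l)T^*$ and $\overline Z=T\diag(\zeta_l)T^*$. The matrix $U=\overline Z^{-1/2}T\diag(\zeta_l^{1/2})$ is unitary, and the argument of $F$ in (\ref{defG}) is $U\diag(\xi_l/\zeta_l)U^*$. Therefore
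$$
G=T\diag\left(\zeta_lF(\xi_l/\zeta_l)\right)T^*.
$$
Complex conjugation of (\ref{defG}) exchanges $Z$ and $\overline Z$. So the same calculation, with the same $T$, gives
$$
\overline G=T\diag\left(\xi_lF(\zeta_l/\xi_l)\right)T^*.
$$
By Lemma \ref{split}, the Heinz mean of the $l$-th entries of these two diagonal matrices is $(\xi_l+\zeta_l)/2$. Hence (\ref{opmean}) yields $H(G,\overline G)=(Z+\overline Z)/2=C$.
\hfill\qed

We record some inequalities in which $G$ does not appear.

\begin{Prop}\label{conseq}
Let $1<p<\infty$ and let $(V,K,\Omega)$ be attainable.
\begin{itemize}
\item[(1)] We have
\begin{equation}\label{meanbound}
K\geq V-H(V+i\Omega,V-i\Omega).
\end{equation}
In particular, for $n=2$, $V>0$ and $\eps\geq0$,
$$
D(\eps)\geq\left\{\eps+h\left(\frac{\omega}{\sqrt{\det V}}\right)\right\}^2\det V.
$$
\item[(2)] For $\eps>0$ we have $\eps V+K\geq\pm i\kappa\Omega$ and
$$
\det(\eps V+K)\geq\kappa^n\det\Omega.
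$$
The constant $\kappa^n$ is best possible for every even $n$.
\end{itemize}
\end{Prop}
{\it Proof} :
Inequality (\ref{meanbound}) follows from (\ref{crit}) and the monotonicity of $H$. For $n=2$ it reads $K\geq h(\omega/\sqrt{\det V})V$ by (\ref{twobytwo}), which proves (1).

By (\ref{kappa}), $\eps+h(u)\geq\kappa|u|$, and so (\ref{exp2}) gives $\eps V+K\geq\pm i\kappa\Omega$. For $X=\eps V+K+sI$ with $s>0$, the eigenvalues of $i\kappa X^{-1/2}\Omega X^{-1/2}$ thus lie in $[-1,1]$. Take the determinant and let $s\to0$. For even $n$, place one copy of the vector used for Theorem \ref{main}(2) in each of $n/2$ disjoint pairs of coordinates. Lemma \ref{build} gives $V=I$, $K=\delta I$ and $\det\Omega=t^n$, so equality holds.
\hfill\qed

Part (1) strengthens the bound $D(\eps)\geq\eps^2\det V$ of \cite{YFK}, and it remains nontrivial at $\eps=0$. Inequality (\ref{meanbound}) can also be derived from the concavity of operator means, but even together with $K\leq V$ it is weaker than (\ref{crit}). For $V=I$ and $K=\diag(k,1)$ with $0<k<1$, it allows $\omega^2=k(2-k)$ by (\ref{hbounds}), while the exact condition is $\omega^2\leq k$.

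If $H$ in (\ref{exp1}) is replaced by another symmetric operator mean vanishing at $(1,0)$, then $K$ becomes the matrix of a metric adjusted skew information of F.Hansen \cite{Han,GHI}. We close by showing that Theorem \ref{several} depends on the choice of the mean.

\begin{Rem}
Replace $H$ by the average of the geometric and harmonic means. Lemma \ref{build} and Eq.(\ref{twobytwo}) remain valid, now with
$$
h(u)=\tfrac12\left(1-\sqrt{1-u^2}+u^2\right)\geq\tfrac34u^2.
$$
We have $h(\frac45)=\frac{13}{25}$. The terms
\begin{align*}
v_1&=(1/\sqrt{26},-i)^T,&(x_1,y_1)&=\left(\tfrac9{10},\tfrac1{10}\right),\\
v_2&=(5/\sqrt{26},0)^T,&(x_2,y_2)&=\left(\tfrac12,\tfrac12\right)
\end{align*}
give an attainable triple with $V=I$, $K=\diag(\frac1{50},\frac{13}{25})$ and $\omega^2=\frac8{325}$.

Suppose that $G$ satisfies (\ref{crit}). Its real part $S$ satisfies $S\geq H(G,\overline G)=I-K>0$. With $u$ as in (\ref{twobytwo}) and $d=h(u)$, we get $S=(I-K)/(1-d)$. The condition $G\leq I+\omega\sigma$ implies $d\leq\frac1{50}$ and
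\begin{align*}
(1-d)|\omega|&\leq|u|\sqrt{\det(I-K)}+\sqrt{\det(K-dI)}\\
&\leq\sqrt{\tfrac{16}{25}d}+\sqrt{\tfrac{13}{25}\left(\tfrac1{50}-d\right)}\leq\sqrt{\tfrac{29}{1250}}.
\end{align*}
But $(\frac{49}{50})^2\frac8{325}>0.0236>\frac{29}{1250}$. Hence no such $G$ exists for this mean.
\end{Rem}

\end{document}
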